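# Convex Elicitation of Real Properties Needs the Whole Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

Finocchiaro and Frongillo showed that, under mild smoothness assumptions, an elicitable real-valued property defined on all distributions over $n$ outcomes has a convex loss. We show that on smaller domains this conclusion can fail as badly as possible. Take any full-dimensional compact convex set of strictly positive distributions. It carries a real property, elicited by a polynomial loss with strongly convex expectation, for which every convex loss needs $n-1$ report dimensions. That is the cost of reporting the entire distribution. The bound allows nonsmooth losses, arbitrary links, and a sufficiently small positive error.

When the only constraints are positive lower bounds on $k$ of the probabilities, the worst case among suitably regular real properties is exactly $\min(k+1,n-1)$. As an application, an arbitrarily small amount of known label noise can raise the convex elicitation complexity of a property from $1$ to $n-1$.

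## 1 Introduction

A statistic can be learned by empirical risk minimization when it is *elicitable*, that is, when it minimizes some expected loss. One would like that loss to be convex for each outcome, so that the empirical risk is convex on every sample. Convexity can always be bought with extra dimensions: estimate all $n-1$ free probabilities and compute the statistic afterwards. The least number of dimensions that suffices is the *convex elicitation complexity* of the statistic.

For real-valued statistics, Finocchiaro and Frongillo [1] proved that convexity is essentially free. They reweight an identification function so that it becomes increasing for every outcome. Although their framework allows any convex set $\mathcal P$ of distributions, their theorem takes $\mathcal P$ to be the whole simplex, and the proof evaluates the property on mixtures of two point masses.

Such mixtures are often unavailable. If each label is replaced by a uniformly random one with probability $\varepsilon$, the observed distribution gives every outcome probability at least $\varepsilon/n$. A statistic of the clean distribution then becomes a property on a slightly shrunken simplex. It is still real-valued and still elicitable. How many dimensions does a convex loss now need?

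We show that it may need all of them. The following statements concern $n\ge3$ and compact convex domains with nonempty interior.

- On every domain other than the simplex, some real property with a polynomial loss is not convex elicitable.
- On every domain of strictly positive distributions, some real property with a polynomial loss has convex elicitation complexity $n-1$. It can be chosen arbitrarily close to a mean.
- If the domain is defined by bounding $k$ probabilities below by $\varepsilon\in(0,1/n)$, the worst case is exactly $\min(k+1,n-1)$. The maximum here is over properties with a $C^2$ loss whose expected second derivative is positive.

After the background (§2), we state and derive the results (§3) from one geometric proposition, which we explain in §4 and prove in the Appendix. We then treat label noise and other examples (§5) and list open questions (§6).

**Notation.** The outcomes are $1,\dots,n$. Let $\mathbb A=\{p\in\mathbb R^n:\sum_yp_y=1\}$, and let $\Delta\subset\mathbb A$ be the simplex, with vertices $e_y$. Interiors of sets of distributions are taken in $\mathbb A$, and $\operatorname{ri}$ denotes relative interior. Functions of the outcome are written as vectors, so an expected loss is $p\cdot L(u)$.

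## 2 Setting and Background

A *domain* is a compact convex set $\mathcal P\subseteq\Delta$ with nonempty interior. A *property* is a function $\Gamma:\mathcal P\to\mathbb R$. A loss $\ell:\mathbb R\to\mathbb R^n$ *elicits* $\Gamma$ if $\Gamma(p)$ is the unique minimizer of $p\cdot\ell$ for each $p\in\mathcal P$.

**Definition 1.** For $\delta\ge0$, let $\operatorname{cvx}_\delta(\Gamma)$ be the least $d$ for which there are a convex set $D\subseteq\mathbb R^d$, a loss $L:D\to\mathbb R^n$ with convex coordinates, and a link $\psi:D\to\mathbb R$ satisfying the following. For each $p\in\operatorname{int}\mathcal P$, the function $p\cdot L$ attains its minimum, and $|\psi(u)-\Gamma(p)|\le\delta$ at every minimizer $u$. We call $\operatorname{cvx}_0(\Gamma)$ the *convex elicitation complexity* of $\Gamma$.

This definition is permissive, which strengthens the lower bounds. Our upper bounds hold with $D=\mathbb R^d$ and for all $p\in\mathcal P$, as required in [2]. Squared loss on $n-1$ of the probabilities shows that $\operatorname{cvx}_0(\Gamma)\le n-1$ always.

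We specify properties through identification functions. Let
$$\mathcal P^+=\{K\in\mathbb R^n:K\cdot p>0\text{ for all }p\in\mathcal P\}.$$
This is an open convex cone. Unless $\mathcal P=\Delta$, some of its vectors have negative entries.

**Definition 2.** A locally Lipschitz map $V:\mathbb R\to\mathbb R^n$ is *admissible* if $V'(r)\in\mathcal P^+$ for almost every $r$, and $r\mapsto V(r)\cdot p$ has a zero for each $p\in\mathcal P$. That zero is unique, and we denote it by $\Gamma(p)$. The property $\Gamma$ is *regular* if $V$ can be chosen $C^1$ with $V'(r)\in\mathcal P^+$ for all $r$. It is *polynomial* if, in addition, the coordinates of $V$ are polynomials.

For admissible $V$, the sign of $V(r)\cdot p$ is the sign of $r-\Gamma(p)$. Hence $\Gamma$ is continuous, and any antiderivative of $V$ elicits it with strictly convex *expected* loss. Its level sets are
$$\Gamma_r=\mathcal P\cap H_r,\qquad H_r=\{p\in\mathbb A:V(r)\cdot p=0\}.$$
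For example, a mean $p\mapsto\phi\cdot p$ is polynomial, with $V(r)=r\mathbf 1-\phi$.

**Definition 3.** A *$d$-flat* through $p\in\operatorname{int}\Delta$ is the intersection of $\Delta$ with an affine subspace of $\mathbb A$ of codimension $d$ containing $p$.

Our flats always extend to the boundary of $\Delta$, whatever the domain is.

### 2.1 Relevant prior work

Building on the characterizations of Lambert [7] and Steinwart et al. [13], Finocchiaro and Frongillo obtained the following.

**Theorem 1** ([1, Theorem 2]). *Let $\Gamma:\Delta\to\mathbb R$ be continuous and nowhere locally constant, with a bounded and oriented identification function. Suppose that, on the interior of the range of $\Gamma$, each coordinate of that function is continuous, is $C^1$ off a finite set, and is nondecreasing near its zeros. Then a convex loss elicits $\Gamma$.*

Corollary 1 of [1] does not repeat the hypothesis $\mathcal P=\Delta$. Our nonconstant polynomial properties satisfy all its other hypotheses, so our results show that this one must be understood there too.

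The general lower bounds for convex losses are the feasible subspace bound of Ramaswamy and Agarwal [9] and its extension by Finocchiaro, Frongillo and Waggoner [2]. The latter shows that a $d$-dimensional convex loss forces each level set to contain the intersection of a $d$-flat *with $\mathcal P$*. For our properties this condition already holds with $d=1$.

Frongillo and Kash [4] and Jia [5] prove lower bounds through identifiable intermediate properties. These also cannot exceed $1$ here, since our properties are themselves elicitable and identifiable. Jia's argument is the closest to ours in method, as it compares neighboring affine pieces of a Bayes risk. It assumes exact elicitation, unique minimizers and identifiable reports. We assume none of these of the convex loss.

On the side of label noise, Natarajan et al. [8] observed that the unbiased correction of a convex loss need not be convex. Van Rooyen and Williamson [14, Theorem 7] showed that correction preserves convexity for losses of the form $v_y+\Psi(v)$, which are used to estimate the full distribution. We show that the dimension of that approach cannot be reduced in general, even if only one elicitable real number is wanted. To our knowledge, no earlier lower bound growing with $n$ applies to an elicitable, identifiable real property.

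## 3 Main Result

Two level hyperplanes $H_r$ and $H_{r'}$ never meet inside $\mathcal P$, but they may meet in $\Delta\setminus\mathcal P$. A convex loss is convex in expectation under every distribution, so it is constrained by such crossings even though they lie outside the domain.

A few crossings are cheap to repair. For a ratio of expectations whose denominator is positive only on $\mathcal P$, one can report the numerator and the denominator. We therefore use properties that have every possible crossing at arbitrarily small scales. Let
$$\mathcal C=\{K\in\mathcal P^+:\|K\|_\infty<1\}.$$

**Definition 4.** An admissible $V$ is *wild* on an open interval $J$ if, for every open interval $I\subseteq J$, the closure of
$$\left\{\frac{V(r')-V(r)}{r'-r}:r,r'\in I,\ r\ne r'\right\}$$
contains $\mathcal C$.

To construct wild maps, partition $\mathbb R$ into Borel sets $S_1,S_2,\dots$, each having positive measure in every interval. This is a classical construction (cf. [12]). One inductively chooses disjoint nowhere dense compact sets of positive measure, one for each index and each rational interval, and adds the remaining points to $S_1$. Let $K_1,K_2,\dots$ be dense in $\mathcal C$. By Lebesgue's differentiation theorem, an admissible $V$ is wild on $J$ whenever
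$$V'=K_j\quad\text{almost everywhere on }S_j\cap J,\text{ for every }j.\tag{1}$$

Next we describe the objects that low-dimensional convex losses would produce. Fix $V$ wild on $J$, with property $\Gamma$. Let $A\subseteq\mathbb A$ be an affine subspace. Let $U\subseteq A\cap\operatorname{int}\mathcal P$ be convex and open in $A$, with $\Gamma(U)\subseteq J$ and $\Gamma$ nonconstant on $U$.

A *ruling* of $(A,U)$ is a sequence of closed proper convex functions $f_m:A\to\mathbb R\cup\{\infty\}$, all infinite outside a fixed compact set, such that every subsequence satisfies two conditions.

**Condition 1.** If $p_m\in A$ converge to $p\in U$, then along a further subsequence there are $\tau>0$ and vectors $v_m\to v$ such that $f_m$ is finite and affine on $[p_m-\tau v_m,\,p_m+v_m]$, and $p+v\notin\mathcal P$.

**Condition 2.** If $f_m$ is finite and affine on $[p_m,p'_m]$, where $p_m\to p\in U$ and $p'_m\to p'\in U$, then $\Gamma(p)=\Gamma(p')$.

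The following proposition is proved in the Appendix.

**Proposition 1.** *No ruling exists.*

It implies that, for a wild property, the flats of a convex loss cannot all leave the domain.

**Theorem 2.** *Let $V$ be wild on $J$, with nonconstant property $\Gamma$. Let $p_0\in\operatorname{int}\mathcal P$ satisfy $r_0=\Gamma(p_0)\in J$. If no $d$-flat through $p_0$ is contained in $\Gamma_{r_0}$, where $0\le d\le n-2$, then $\operatorname{cvx}_\delta(\Gamma)>d$ for some $\delta>0$.*

*Proof.* The hypothesis on flats also holds at all points near $p_0$. Otherwise there would be $d$-flats through points tending to $p_0$, each contained in a level set. Along a subsequence their direction spaces converge. Each point of the limiting flat in $\operatorname{int}\Delta$ is a limit of points of these flats, and so lies in $\Gamma_{r_0}$. Taking the closure contradicts the hypothesis.

Choose a convex open neighborhood $U\subseteq\operatorname{int}\mathcal P$ of $p_0$ on which the hypothesis holds and $\Gamma(U)\subseteq J$. Since $H_{r_0}\neq\mathbb A$, the property is nonconstant on $U$.

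Suppose that for each $m$ a loss $L_m$ witnesses $\operatorname{cvx}_{1/m}(\Gamma)\le d$. Consider the negative Bayes risks
$$f_m(p)=\sup_u\big(-p\cdot L_m(u)\big)\qquad(p\in\Delta),$$
extended by $\infty$ to $\mathbb A$. These are closed convex functions, finite on $\operatorname{int}\mathcal P$. We show that they form a ruling of $(\mathbb A,U)$.

If $f_m$ is affine on a segment in $U$, a report optimal at the midpoint is optimal at both endpoints (cf. [4, 5]). The values of $\Gamma$ at the endpoints thus differ by at most $2/m$. This gives Condition 2.

For Condition 1 we start from the subgradient argument of [9, 2]. Let $p_m\to p\in U$, and let $u_m$ minimize $p_m\cdot L_m$. The coordinates of $L_m$ have a common domain and $p_m$ is strictly positive. By the sum rule [10, Theorem 23.8], they have subgradients $g_y$ at $u_m$ with $\sum_yp_{m,y}g_y=0$. The report $u_m$ is then optimal for every $q\in\Delta$ with $\sum_yq_yg_y=0$. So $f_m$ is affine on a $d$-flat $\Delta\cap(p_m+N_m)$.

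Pass to a subsequence with $N_m\to N$. By Condition 2, $\Gamma$ is constant on $U\cap(p+N)$, and therefore $p+N\subseteq H_{\Gamma(p)}$. By the choice of $U$, the flat $\Delta\cap(p+N)$ is not contained in $\mathcal P$. Choose $v\in N$ with $p+v\in\operatorname{int}\Delta\setminus\mathcal P$, and $\tau>0$ with $p-\tau v\in\operatorname{int}\Delta$. Any $v_m\in N_m$ tending to $v$ satisfy Condition 1. This contradicts Proposition 1. ∎

Since Theorem 2 tolerates a positive error, it survives smoothing. This yields our main result.

**Theorem 3.** *Let $\Gamma^0$ be a nonconstant regular property on a domain $\mathcal P$, let $p_0\in\operatorname{int}\mathcal P$, and let $0\le d\le n-2$. Suppose that no $d$-flat through $p_0$ is contained in a level set of $\Gamma^0$. Then for every $\eta>0$ there are a polynomial property $\Gamma$ and a number $\delta>0$ with*
$$\sup_{\mathcal P}|\Gamma-\Gamma^0|<\eta\qquad\text{and}\qquad\operatorname{cvx}_\delta(\Gamma)>d.$$

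*Proof.* We first note a stability fact. If $V$ is admissible with property $\Gamma$ and $t>0$, compactness gives $c>0$ with $\pm V(\Gamma(p)\pm t)\cdot p>c$ on $\mathcal P$. Suppose a locally Lipschitz map has derivative in $\mathcal P^+$ almost everywhere, and is within $c$ of $V$ in the supremum norm on the closed $t$-neighborhood of $\Gamma(\mathcal P)$. Then it is admissible, and its property is within $t$ of $\Gamma$.

Let $V^0$ define $\Gamma^0$, and put $r_0=\Gamma^0(p_0)$. Take a short open interval $J\ni r_0$. Define $V^*$ by $V^*(r_0)=V^0(r_0)$, with derivative given by (1) on $J$ and by $(V^0)'$ elsewhere. Then $\|V^*-V^0\|_\infty=O(|J|)$. For short enough $J$, the map $V^*$ is therefore admissible and wild, and its property $\Gamma^*$ is within $\eta/2$ of $\Gamma^0$. The level set at $r_0$ has not changed. Theorem 2 gives $\delta\in(0,\eta/2)$ with $\operatorname{cvx}_{2\delta}(\Gamma^*)>d$.

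On any compact interval, $(V^*)'$ is an $L^1$ limit of simple functions with values in $\mathcal P^+$. In such a function, replace each indicator by the square of a polynomial that approximates it in $L^2$. Then add a small positive multiple of $\mathbf 1$. The result is a polynomial map from all of $\mathbb R$ into $\mathcal P^+$, close to $(V^*)'$ in $L^1$ on the interval.

Integrate from $r_0$ with initial value $V^*(r_0)$. By stability, we obtain a polynomial property $\Gamma$ within $\delta$ of $\Gamma^*$. Finally, $\operatorname{cvx}_\delta(\Gamma)\ge\operatorname{cvx}_{2\delta}(\Gamma^*)>d$. ∎

We complement this with an upper bound, for domains in which membership depends on only a few expectations.

**Proposition 2.** *Suppose $\mathcal P=\{p\in\Delta:Mp\in Q\}$, where $M$ is a $k\times n$ matrix and $Q=M\mathcal P$. Then every regular property on $\mathcal P$ satisfies $\operatorname{cvx}_0(\Gamma)\le k+1$.*

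*Proof.* Let $\ell'=V$, let $M_y$ be the columns of $M$, and let $I\supseteq\Gamma(\mathcal P)$ be a nondegenerate compact interval. For $(r,s)\in I\times Q$, the vector $\ell''(r)$ is positive on the polytope $\{p\in\Delta:Mp=s\}$. Linear programming duality gives $\mu\in\mathbb R^k$ with
$$\ell_y''(r)+\mu\cdot(M_y-s)>0\quad\text{for all }y.\tag{2}$$
This condition is open in $(r,s)$ and convex in $\mu$. A partition of unity therefore gives a smooth $\mu(r,s)$ satisfying (2) on $D=I\times Q'$, where $Q'$ is a compact convex neighborhood of $Q$.

Choose a smooth $\Phi$ with $\partial_r^2\Phi=\mu$. For a large constant $C$, set
$$\begin{aligned}L_y(r,s)&=\ell_y(r)+C\Big\|s-\frac{\Phi(r,s)}{2C}-M_y\Big\|^2\\&=\ell_y(r)+\Phi\cdot(M_y-s)+C\|s-M_y\|^2+\frac{\|\Phi\|^2}{4C}.\end{aligned}$$
On $D$, the $rr$ entry of the Hessian is at least $c-O(1/C)$ for some $c>0$, by (2). The mixed entries are $O(1)$, and the $ss$ block is $2C\,\mathrm{Id}+O(1)$. So each $L_y$ is convex for large $C$.

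Up to a term depending only on $p$, the expected loss is
$$p\cdot\ell(r)+C\|s-\Phi(r,s)/(2C)-Mp\|^2.$$
For large $C$, Brouwer's theorem gives an $s\in Q'$ at which the second term vanishes with $r=\Gamma(p)$. Hence every minimizer has $r=\Gamma(p)$.

To extend the loss to $\mathbb R^{k+1}$, let $\Lambda>0$ be a common Lipschitz constant on $D$ and use
$$\min_{w\in D}\big(L_y(w)+\Lambda\|u-w\|\big)+2\Lambda\operatorname{dist}(u,D).$$
This function is convex and agrees with $L_y$ on $D$. It strictly decreases when a point outside $D$ is projected onto $D$. ∎

**Corollary 1.** *Let $n\ge3$.*

1. *Every domain $\mathcal P\ne\Delta$ carries a polynomial property with $\operatorname{cvx}_0\ge2$.*
2. *If $\mathcal P\subseteq\operatorname{int}\Delta$, every regular property is a uniform limit of polynomial properties, each having $\operatorname{cvx}_\delta=n-1$ for some $\delta>0$. The regular properties with $\operatorname{cvx}_0<n-1$ are nowhere dense among all regular properties, in the uniform topology.*
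3. *Let $\mathcal P=\{p\in\Delta:p_1,\dots,p_k\ge\varepsilon\}$, where $0\le k\le n$ and $0<\varepsilon<1/n$. The maximum of $\operatorname{cvx}_0$ over regular properties is $\min(k+1,n-1)$, and a polynomial property attains it.*

*Proof.* (1) Some vertex $e_y$ lies outside $\mathcal P$. Fix $p_0\in\operatorname{int}\mathcal P$ and a nonconstant vector $\phi$ with $\phi\cdot p_0=\phi_y$. The only $1$-flat through $p_0$ on which $\phi\cdot p$ is constant contains $e_y$. Apply Theorem 3 to this mean.

(2) An $(n-2)$-flat is a chord of $\Delta$, so it is not contained in $\mathcal P$. Theorem 3 thus applies to every nonconstant regular property, and constants are limits of nonconstant means. If $\operatorname{cvx}_\delta(\Gamma)=n-1$, every property within $\delta$ of $\Gamma$ has $\operatorname{cvx}_0=n-1$.

(3) The upper bound follows from Proposition 2 and the general bound $n-1$. For the lower bound, put $d=\min(k,n-2)$ and $\Gamma^0(p)=p_{n-1}-p_n$, and let $p_0$ be uniform. A $d$-flat is cut out of the nonnegative orthant by $d+1$ equations, so each of its vertices has at most $d+1$ nonzero entries. If the flat contains $p_0$, some vertex has $p_n>0$. To lie in the level set of $p_0$, that vertex would also need $p_{n-1},p_1,\dots,p_d>0$. This makes $d+2$ nonzero entries, so Theorem 3 applies. ∎

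## 4 Proof Sketch and Intuition

This section is informal. It describes how the Appendix proves Proposition 1.

**One function.** Suppose a single convex function has a face through each point of $U$ that stays in one level hyperplane and leaves $\mathcal P$. A fixed point argument shows that the faces coming from $H_r\cap U$ cover an open piece of $H_r$ outside $\mathcal P$. By Baire's theorem, these pieces occupy a common ball for a set of values $r$ that is dense in some interval. Wildness lets us pick two such values whose hyperplanes cross in that ball. Two faces then cross, which is impossible.

**A sequence of functions.** Passing to a limit is not enough, because a convex loss can work at several scales. Its largest term might elicit some feature of $p$, while a much smaller term finds $\Gamma$ once that feature is nearly known. The limit sees only the first term, and its faces cut across the level sets.

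We handle this by induction on the dimension of $A$. Suppose some rescaled limit has a lower-dimensional face on which $\Gamma$ varies. Minimizing out the directions transverse to that face produces a ruling of smaller dimension. In a minimal counterexample, therefore, every such face lies in a level hyperplane.

**The remaining case.** By the argument for one function, limits must now have full-dimensional faces, and these are bounded by walls lying in level hyperplanes. Rescaling on small balls produces a wall at every level. Wildness makes two of the walls cross, and comparing their scales gives the contradiction.

## 5 Examples

**1. Label noise.** Let $T$ be an invertible column-stochastic matrix with positive entries. For instance, take $Tp=(1-\varepsilon)p+\varepsilon\mathbf 1/n$ with $0<\varepsilon<1$, which also describes randomized response. To estimate $\Gamma:\Delta\to\mathbb R$ from corrupted labels is to elicit $\Gamma\circ T^{-1}$ on the domain $T\Delta\subseteq\operatorname{int}\Delta$. The loss and the link may depend on $T$.

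**Corollary 2.** *Let $n\ge3$.*

1. *For each such $T$, arbitrarily close to any mean there is a property $\Gamma:\Delta\to\mathbb R$ with the following two features. It is elicited by a strongly convex polynomial loss, and $\operatorname{cvx}_\delta(\Gamma\circ T^{-1})=n-1$ for some $\delta>0$.*
2. *There is a single property $\Gamma:\Delta\to\mathbb R$, elicited by a convex loss with Lipschitz derivative, such that $\operatorname{cvx}_0(\Gamma\circ T^{-1})=n-1$ for every such $T$.*

*Proof.* For (1), apply Corollary 1(2) on $T\Delta$, and let $\ell$ be the resulting polynomial loss. On clean labels use $T^\top\ell$. Its $y$th coordinate has second derivative $(Te_y)\cdot\ell''$. This polynomial is positive on $\mathbb R$, and so is bounded away from zero.

For (2), use construction (1) with $\mathcal P=\Delta$ and $J=(-1,1)$. Put $V'=\mathbf 1$ outside $J$ and $V(0)=e_1-e_2$. The coordinates of $V$ are increasing and Lipschitz. The noisy property is defined by $T^{-\top}V$. This map is wild for $T\Delta$, because $T^\top$ sends the set $\mathcal C$ of that domain into $(0,1)^n$. Apply Theorem 2 with $p_0=T\mathbf 1/n$ and $d=n-2$. ∎

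**2. Countably many labels.** On the outcome set $\mathbb N$, repeat the last construction, letting the $K_j$ enumerate the eventually constant rational sequences with entries in $(0,1)$. This gives a real property of all distributions on $\mathbb N$, elicited by a convex loss. Corrupt $p$ to $(1-\varepsilon)p+\varepsilon\nu$, where $\nu$ has full support and $0<\varepsilon<1$.

For each $n\ge3$, consider the mixtures of the first $n-1$ point masses and $\nu(\cdot\mid y\ge n)$. They form a simplex on which the noise acts by a positive invertible matrix, and on which the averaged $V$ is wild. Averaging any $\nu$-integrable convex loss over the tail gives a convex loss for this finite problem. By the proof of Corollary 2(2), it needs at least $n-1$ dimensions. So no $\nu$-integrable convex loss of any finite dimension recovers the property from the noisy labels.

**3. Monotone distributions.** Let $\mathcal P=\{p\in\Delta:p_1\ge\dots\ge p_n\}$. A chord of $\Delta$ through an interior point has an endpoint with $p_n>0$. Some other coordinate vanishes there, so that endpoint is outside $\mathcal P$. Theorem 3 again gives polynomial properties of complexity $n-1$.

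## 6 Conclusion and future work

Among full-dimensional compact convex domains with $n\ge3$, the simplex is the only one on which all regular real properties are convex elicitable. Removing an arbitrarily thin layer along its boundary raises the worst-case dimension to $n-1$. A smaller domain does not make any fixed property harder. It admits new elicitable properties, and label noise produces them from old ones. Three questions remain.

**Quantitative bounds.** The proof uses compactness, so it gives no estimate of $\delta$ or of the polynomial degree. It would be useful to know how the required dimension depends on these quantities and on the noise rate.

**Other domains.** Theorem 3 and Proposition 2 agree on the domains of Corollary 1(2) and 1(3). We do not know whether the flats contained in an arbitrary domain determine its worst-case complexity.

**Specific statistics.** Our hard properties are constructed by perturbation. The complexity of a given statistic under label noise, such as an expectile, needs a separate analysis.

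## A Proving the Proposition

Suppose a ruling exists, and choose one with $\dim A$ minimal. From now on, interiors and boundaries of subsets of $A$ are taken in $A$, and $H_r$ means $H_r\cap A$.

For $r\in\Gamma(U)$, the affine function $p\mapsto V(r)\cdot p$ vanishes somewhere on $U$ but not everywhere. So $H_r$ is a hyperplane of $A$, and this function takes both signs near each of its zeros. It follows that $\Gamma$ is an open map on $U$.

**Faces.** For a point $x$ of a closed convex set $E$, let $F(x)$ be the unique face of $E$ with $x\in\operatorname{ri}F(x)$. It contains every segment in $E$ that has $x$ in its relative interior. Any face that meets $\operatorname{ri}F(x)$ contains $F(x)$. See [10, §18].

We use three lemmas, which are proved at the end. In the first and third, $X$ is either $A$ or $A\times\mathbb R$, the map $\pi:X\to A$ is the projection, and $\hat H_r=\pi^{-1}(H_r)$.

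**Lemma 1.** *Let $I\subseteq J$ be an open interval. For each $r\in I$, let $x_r,y_r\in\hat H_r$ satisfy $\pi x_r\in\mathcal P$ and $\pi y_r\notin\mathcal P$, and let $B_r\subseteq X$ be an open neighborhood of $y_r$. Then for some $r\ne r'$, the open segment $(x_r,y_r)$ meets $B_{r'}\cap\hat H_{r'}$.*

**Lemma 2.** *Let $E$ be a closed convex set with nonempty interior in a finite-dimensional affine space. Let $O$ be a nonempty open subset of $\partial E$. Then for some $x_0\in O$, the set $\bigcup_{x\in O}F(x)$ is a neighborhood in $\partial E$ of every point of $\operatorname{ri}F(x_0)$.*

**Lemma 3.** *Let $E\subseteq X$ be closed and convex with nonempty interior. Let $O$ be open in $\partial E$, with $\pi O\subseteq U$. Suppose that $\Gamma(\pi O)$ contains an open interval, and that $\pi F(x)\not\subseteq\mathcal P$ for all $x\in O$. Then $\Gamma\circ\pi$ is nonconstant on $F(x)\cap O$ for some $x\in O$.*

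**Limits.** Convergence of functions will mean epi-convergence. That is, $g_m\to g$ if $\liminf g_m(x_m)\ge g(x)$ whenever $x_m\to x$, and each $x$ has a *recovery sequence* $x_m\to x$ with $g_m(x_m)\to g(x)$. We use the following standard facts [11, Chapters 4 and 7].

- The lower semicontinuous extended-real functions on $A$ form a compact metrizable space under this convergence.
- Limits of convex functions are convex.
- If convex functions converge to a proper limit $g$, they converge uniformly on compact subsets of $\operatorname{int}\operatorname{dom}g$.

All our functions have domains in one compact set, so $g_m\to g$ also implies $\liminf_m\inf g_m\ge\inf g$.

A *rescaling* of $f$ is a function $(f-a)/h$, with $a$ affine and $h>0$. Pass to a subsequence along which the closures of the sets of rescalings of $f_m$ converge, in the Hausdorff metric of the compact function space. Let $\mathcal L$ consist of the proper functions in the limit set.

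Each member of $\mathcal L$ is then a limit of rescalings along the whole sequence. Every proper limit of rescalings along a subsequence belongs to $\mathcal L$. The family $\mathcal L$ is closed under rescaling and under proper limits.

Write $\iota_Z$ for the function equal to $0$ on $Z$ and $\infty$ elsewhere, and put
$$\mathcal Z=\{Z:\iota_Z\in\mathcal L\}.$$
This is a family of compact convex sets, closed under Hausdorff limits. If $f\in\mathcal L$ and $a\le f$ is affine, a nonempty set $Z=\{f=a\}$ is called a *contact set* of $f$. It belongs to $\mathcal Z$, since $j(f-a)\to\iota_Z$ as $j\to\infty$. In particular, the intersection of a member of $\mathcal Z$ with a supporting hyperplane belongs to $\mathcal Z$.

**Claim 1.** *Let rescalings $g_m$ converge to $f\in\mathcal L$, and let $p_m$ be a recovery sequence for $p\in U\cap\operatorname{dom}f$. With $\tau$ and $v$ from Condition 1, $f$ is finite and affine on $[p-\tau v,\,p+v]$.*

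*Proof.* The functions $g_m$ are uniformly bounded below, are affine on $[p_m-\tau v_m,\,p_m+v_m]$, and are bounded at $p_m$. Their endpoint values are therefore bounded. A subsequential limit gives an affine function on the limiting segment that dominates $f$ and equals it at $p$. Since $f$ is convex and $p$ is interior to the segment, the two coincide. ∎

**Claim 2.** *If $Z\in\mathcal Z$ has empty interior, then $\Gamma$ takes at most one value on $Z\cap U$.*

*Proof.* Suppose not. Put $A'=\operatorname{aff}Z$ and $U'=U\cap\operatorname{ri}Z$. Then $\Gamma$ is nonconstant on $U'$, which is dense in $Z\cap U$. Take rescalings $g_m\to\iota_Z$ and an affine projection $\sigma:A\to A'$, and define
$$\tilde f_m(x)=\min\{g_m(p):\sigma p=x\}.$$
These are closed proper convex functions with domains in a fixed compact set. We show that they form a ruling of $(A',U')$, which contradicts minimality.

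Let $x_m\in A'$ converge to $x\in U'$. Choose a simplex in $Z$, full-dimensional in $A'$, with $x$ in its relative interior. Take recovery sequences for its vertices. Their projections eventually contain $x_m$ in their convex hull, so $\limsup\tilde f_m(x_m)\le0$.

Let $p_m$ attain the minimum defining $\tilde f_m(x_m)$. Every limit point of $p_m$ lies in $Z$ and projects to $x$. Hence $p_m\to x$ and $g_m(p_m)\to0$.

Apply Condition 1 to $p_m$. By Claim 1 the limiting segment lies in $Z$, so $\sigma$ fixes it. On the projection of the $m$th segment, $\tilde f_m$ is dominated by the affine function induced by $g_m$, with equality at the interior point $x_m$. So $\tilde f_m$ is affine there. This gives Condition 1.

Next suppose $\tilde f_m$ is finite and affine on $[x_m,x'_m]$, with endpoints tending to $x,x'\in U'$. Lift the endpoints to minimizers $p_m\to x$ and $p'_m\to x'$. On $[p_m,p'_m]$, the convex function $g_m$ dominates the affine function $\tilde f_m\circ\sigma$, with equality at both ends. So $g_m$ is affine there, and $\Gamma(x)=\Gamma(x')$. This gives Condition 2. ∎

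**Claim 3.** *If $f\in\mathcal L$ is finite on an open ball $B\subseteq U$, then the interior of some contact set of $f$ meets $B$.*

*Proof.* Apply Lemma 3 to the epigraph of $f$, with $O$ the graph over $B$. Claim 1 supplies the hypothesis on faces. The resulting face lies in a supporting hyperplane, which is not vertical because $B\subseteq\operatorname{int}\operatorname{dom}f$. We obtain a contact set $Z$ such that $\Gamma$ is nonconstant on $Z\cap B$. By Claim 2, $Z$ has nonempty interior. That interior is dense in $Z$, so it meets $B$. ∎

**Claim 4.** *Let $E\in\mathcal Z$ have nonempty interior, let $b\in\partial E\cap U$, and put $r=\Gamma(b)$. Then $H_r$ supports $E$, and $H_r\cap U\subseteq E$.*

*Proof.* Let $O\subseteq U$ be a connected open neighborhood of $b$ in $\partial E$. By Claim 1, $F(x)\not\subseteq\mathcal P$ for each $x\in O$. Each such face lies in a supporting hyperplane, so by Claim 2 the property is constant on $F(x)\cap U$. Lemma 3 shows that the connected set $\Gamma(O)$ contains no open interval. Hence $O\subseteq H_r$.

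In a small ball about $b$, neither open half-ball determined by $H_r$ meets $\partial E$. Each is therefore contained in $E$ or disjoint from it. Exactly one is contained in $E$, since $b$ is a boundary point and $\operatorname{int}E$ is dense in $E$. Thus $H_r$ supports $E$, and $E$ contains a neighborhood of $b$ in $H_r$.

The same argument applies at every point of $E\cap H_r\cap U$. That set is therefore open and closed in the connected set $H_r\cap U$, and equals it. ∎

**Claim 5.** *For every $r\in\Gamma(U)$ there is $W_r\in\mathcal Z$ with $H_r\cap U\subseteq W_r\subseteq H_r$.*

*Proof.* Let $B\subseteq U$ be a closed ball with center $p$. By Condition 1 and compactness, $f_m$ is finite on a neighborhood of $B$ for large $m$. Let $a_m$ be an affine function supporting $f_m$ at $p$, and put $h_m=\max_B(f_m-a_m)$. Since $\Gamma$ is nonconstant on $B$, Condition 2 gives $h_m>0$ for large $m$.

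Let $f$ be a subsequential limit of $(f_m-a_m)/h_m$. Then $f\ge0$, $f(p)=0$, and $f\le1$ on $B$, so $f\in\mathcal L$. Claim 3 gives a contact set $E$ whose interior meets $B$.

If $B\subseteq\operatorname{int}E$, then $f$ is affine and nonnegative on $B$ and vanishes at the center. So it vanishes on $B$. The convergence is uniform there, which contradicts the choice of $h_m$.

Hence $\partial E$ meets $B$. Claim 4 gives the required set $W_r=E\cap H_r$ for some $r\in\Gamma(B)$. Since $B$ was arbitrary, such values are dense in $\Gamma(U)$.

For any other $r\in\Gamma(U)$, take a Hausdorff limit of sets $W_{r_i}$ with $r_i\to r$. It lies in $H_r$ because $V$ is continuous. It contains $H_r\cap U$ because $\Gamma$ is open on $U$. ∎

*Proof of Proposition 1.* By Claim 1, each $W_r$ contains a point outside $\mathcal P$. Choose $x_r\in H_r\cap U$, a point $y_r\in\operatorname{ri}W_r\setminus\mathcal P$, and an open set $B_r\ni y_r$ with $B_r\cap H_r\subseteq W_r$. Lemma 1 gives $r\ne r'$ and a point
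$$q\in\operatorname{ri}W_r\cap\operatorname{ri}W_{r'}.$$
The hyperplanes $H_r$ and $H_{r'}$ are distinct, since they meet $U$ in different level sets.

Take rescalings $g_m\to\iota_{W_r}$ and $\tilde g_m\to\iota_{W_{r'}}$. Both are rescalings of the same $f_m$, so
$$\tilde g_m=\lambda_mg_m+b_m$$
with $\lambda_m>0$ and $b_m$ affine. After passing to a subsequence, and exchanging $r$ and $r'$ if necessary, we may assume $\lambda_m\le1$.

Choose simplices $\Sigma\subseteq W_r$ and $\Sigma'\subseteq W_{r'}$, spanning $H_r$ and $H_{r'}$, with $q$ in both relative interiors. Recovery sequences for their vertices, for $g_m$ and $\tilde g_m$ respectively, give simplices $\Sigma_m$ and $\Sigma'_m$. The limiting hyperplanes are transverse. So there are points $q_m\in\Sigma_m\cap\Sigma'_m$ tending to $q$, with barycentric coordinates bounded away from zero.

Both $g_m$ and $\tilde g_m$ are at least $-o(1)$ everywhere. At the vertices of $\Sigma_m$ we have $g_m\to0$, and hence $b_m\ge-o(1)$. Convexity on $\Sigma'_m$ gives $\tilde g_m(q_m)\le o(1)$, and hence $b_m(q_m)\le o(1)$. Since $b_m$ is affine, it must tend to zero at every vertex of $\Sigma_m$.

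Then $\tilde g_m$ also tends to zero at those vertices, so $\Sigma\subseteq W_{r'}$. This forces $H_r=H_{r'}$, a contradiction. ∎

It remains to prove the lemmas.

*Proof of Lemma 1.* Shrink each $B_r$ to a member of a fixed countable base of $X$, still containing $y_r$. Choose $w\in(x_r,y_r)\cap B_r$ with $\pi w\notin\mathcal P$. Separation gives an affine function on $\mathbb A$ that is positive on $\mathcal P$ and zero at $\pi w$. After scaling, it is given by some $K\in\mathcal C$.

This function changes sign at $w$ along the segment, because $K\cdot\pi x_r>0$. So there is a set $G_r\ni K$ in a fixed countable base of $\mathcal C$ such that, for each $K'\in G_r$, the function $K'\cdot\pi(\cdot)$ has a zero in $(x_r,y_r)\cap B_r$.

By Baire's theorem, $(B_r,G_r)$ takes a single value $(B,G)$ on a set $R$ that is dense in some subinterval of $I$. By wildness and the continuity of $V$, there are $r\ne r'$ in $R$ whose difference quotient $K'$ lies in $G$. Let $q\in(x_r,y_r)\cap B$ be the corresponding zero. Then
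$$V(r')\cdot\pi q=V(r)\cdot\pi q+(r'-r)K'\cdot\pi q=0.$$
Thus $q\in B_{r'}\cap\hat H_{r'}$. ∎

*Proof of Lemma 2.* Put the origin in $\operatorname{int}E$, and let $g$ be the gauge of $E$. It is a finite convex function with $\partial E=\{g=1\}$. Let $G(x)$ be the projection of the face of $\operatorname{epi}g$ that has $(x,g(x))$ in its relative interior.

We have $G(tx)=G(x)$ for $t>0$. For $x\in\partial E$, we have $G(x)\cap\partial E=F(x)$ and $\operatorname{ri}F(x)\subseteq\operatorname{ri}G(x)$. Let $\hat O$ be the open cone $\{tx:t>0,\ x\in O\}$. It suffices to find $x_0\in\hat O$ such that $\bigcup_{x\in\hat O}G(x)$ is a neighborhood of every point of $\operatorname{ri}G(x_0)$.

For integers $i\ge1$, define
$$C_i(x)=\{v:\|v\|\le i,\ g\text{ is affine on }[x-v/i,\ x+v+v/i]\}.$$
The affineness condition says that both endpoints lie in $G(x)$. Thus $C_i(x)$ is nonempty, compact and convex, and
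$$x+\lambda v\in\operatorname{ri}G(x)\qquad\text{for }v\in C_i(x),\ 0\le\lambda\le1.\tag{3}$$
Each $C_i$ is bounded and has closed graph, so it is upper semicontinuous. By Fort's theorem [3], such a map is continuous in the Hausdorff metric outside a meager set. Choose $x_0\in\hat O$ at which all the $C_i$ are continuous.

Let $N$ be the direction space of $G(x_0)$, and let $\Pi$ be the orthogonal projection onto $N$. Fix $y_0=x_0+v_0\in\operatorname{ri}G(x_0)$. Choose $i$ so large that $v_0$ is interior to $C_i(x_0)$ relative to $N$, and write $C=C_i$. By continuity and convexity there is $\rho>0$ such that, whenever $\|x-x_0\|\le\rho$, we have $x\in\hat O$ and $\Pi C(x)$ contains a fixed neighborhood of $v_0$ in $N$.

Let $\kappa$ be the radial retraction of $N^\perp$ onto its closed ball of radius $\rho$. For $y$ near $y_0$, consider the map on $N^\perp$ given by
$$z\longmapsto\big(y-x_0-C(x_0+\kappa z)\big)\cap N^\perp.$$
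It is bounded, has closed graph, and has nonempty compact convex values. By Kakutani's theorem [6], applied on a large ball, it has a fixed point $z$. If $\|z\|\le\rho$, then
$$y\in x_0+z+C(x_0+z)\subseteq G(x_0+z),$$
as required.

Suppose instead that $\|z\|>\rho$ along a sequence $y\to y_0$. In a subsequential limit we obtain $\|z\|\ge\rho$ and $z=v_0-v$, where $v\in C(x_0+w)$ and $w=\kappa z=\lambda z$ for some $\lambda\in(0,1]$. Consequently
$$x_0+w+\lambda v=x_0+\lambda v_0.$$
By (3), the relative interiors of $G(x_0+w)$ and $G(x_0)$ meet. These sets therefore coincide, so $w\in N$. This is impossible, since $w\in N^\perp$ and $\|w\|=\rho$. ∎

*Proof of Lemma 3.* Suppose $\Gamma\circ\pi$ is constant on $F(x)\cap O$ for every $x\in O$. This set is a neighborhood of $x$ in $F(x)$. Hence $F(x)\subseteq\hat H_r$, where $r=\Gamma(\pi x)$.

Let $I\subseteq\Gamma(\pi O)$ be an open interval, and let $r\in I$. The set $E$ has points strictly on both sides of $\hat H_r$, so $\hat H_r$ meets $\operatorname{int}E$. Within $\hat H_r$, the set $E\cap\hat H_r$ thus has nonempty interior and boundary $\partial E\cap\hat H_r$. Its face at a point $x\in O\cap\hat H_r$ is $F(x)$.

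Apply Lemma 2 within $\hat H_r$. We obtain $x_r\in O\cap\hat H_r$, a point $y_r\in\operatorname{ri}F(x_r)$ with $\pi y_r\notin\mathcal P$, and an open set $B_r\ni y_r$ such that
$$B_r\cap\partial E\cap\hat H_r\subseteq\bigcup_{x\in O\cap\hat H_r}F(x).$$

Lemma 1 gives $r\ne r'$ and a point $q\in(x_r,y_r)\cap B_{r'}\cap\hat H_{r'}$. Since $q\in\operatorname{ri}F(x_r)\subseteq\partial E$, the display for $r'$ places $q$ in $F(x')$ for some $x'\in O\cap\hat H_{r'}$. It follows that $F(x_r)\subseteq F(x')\subseteq\hat H_{r'}$. Then $\Gamma(\pi x_r)=r'$, contradicting $\Gamma(\pi x_r)=r$. ∎
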